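\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\uT}{\underline{\rm T}}
\newcommand{\pT}{\overline{\rm T}}
\newcommand{\e}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Adaptive Observation of Unknown Nonlinear Systems in Canonical Form from Arbitrarily Slow Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time systems of known order in observability canonical form. Only a bound on the state and a bound on a Lipschitz or H\"older norm of the nonlinearity are known, and the output can only be sampled at intervals chosen in a range $[\uT,\pT]$ with $\uT<\pT$. For arbitrarily large $\uT$, we construct an adaptive observer with growing memory that is asymptotically exact in the absence of disturbances. Its state error vanishes, also between samples, and its model converges uniformly on the $\omega$-limit set of the solution. No parametrization or excitation is assumed. The observer selects the sampling times by feedback. It is deterministic when the nonlinearity has a H\"older derivative. For Lipschitz nonlinearities it uses one random draw and succeeds almost surely. Under bounded disturbances, the asymptotic errors are bounded by powers of their size.

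We also prove that these ingredients are necessary when the prior bounds are large enough. From order two on, no predetermined clock gives convergence along all solutions, even for smooth systems and fast sampling. From order three on, no deterministic observer does so on the Lipschitz class.
\end{abstract}

\begin{IEEEkeywords}
Adaptive Observers, Identification for Control, Sampled-Data Systems, Aliasing, Self-Triggered Sampling
\end{IEEEkeywords}

\section{Introduction}
\subsection{Problem Description and Literature Overview}
This paper deals with the systems
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=x_{i+1}+d_i,\qquad i=1,\dots,n-1,\\
\dot x_n&=\phi(x)+d_n,\\
y&=x_1+\nu,
\end{aligned}
\end{equation}
with $x_i\in\R^p$, disturbances $d$ and $\nu$, and an unknown map $\phi:\R^{np}\to\R^p$. The output is read only at times $0=t_0<t_1<\cdots$ that satisfy
\begin{equation}\label{gaps}
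t_{j+1}-t_j\in U:=[\uT,\pT],\qquad 0<\uT<\pT .
\end{equation}
We ask whether $x$ and $\phi$ can be recovered asymptotically from these samples, with errors that degrade continuously with the disturbances, as for the robust adaptive observers of \cite{Marino}.

Bin and Marconi \cite{BM} proposed to observe \eqref{sys} without postulating a true parameter. They couple a high-gain observer with a discrete-time identifier, and bound the asymptotic error by the disturbances and by the prediction error of the best model in a finite-dimensional set. Their identifier may run on any clock obeying \eqref{gaps}, but their observer reads $y$ continuously. A related scheme with Gaussian process models is given in \cite{BF}. As pointed out in \cite{BM}, with a continuous output the state alone can be recovered without any learning, by an exact differentiator \cite{Levant,SH}.

The situation changes when the output itself is available only at the ticks of the clock. A bound on the derivatives of a signal does not determine it between samples, so a model becomes indispensable. The model, however, has to be learned from samples that reveal neither the state nor its derivative, and that may be aliased.

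Existing results treat parts of this problem. Sampled-data observers such as \cite{KK,Folin} use a known or finitely parametrized model and an upper bound on the sampling period. For periodic sampling of the full state, \cite{Zeng} relates the onset of aliasing to the Koopman spectrum. Irregular sampling is a classical remedy against aliasing \cite{SS}, and finitely many samples determine the state of a generic system \cite{Aeyels,SYC,HB}. Closest to our question is Sontag's theorem \cite{Sontag}: for analytic systems with $r$ parameters, $2r+1$ random experiments separate all distinguishable parameters. That paper also shows that analyticity cannot be replaced by smoothness. In a nonparametric setting, \cite{Schoetz} estimates a vector field from noisy observations of the full state, and \cite{DBH} predicts the next sample of a nonexpansive discrete-time system.

\subsection{Objectives, Results and Organization of the Paper}
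Our objective is to determine which clocks permit exact adaptive observation when $\phi$ ranges over a whole Lipschitz or H\"older ball. Here \emph{exact} means that the state error tends to zero along every undisturbed solution that stays in a known ball. For $n\ge3$, any range \eqref{gaps}, and sufficiently large prior bounds, the answer is as follows.

\begin{center}
\begin{tabular}{l|c|c}
Clock & Lipschitz $\phi$ & $\phi$ with H\"older derivative\\ \hline
predetermined, possibly random & impossible & impossible\\
feedback, deterministic & impossible & possible\\
feedback, one random draw & possible (almost surely) & possible
\end{tabular}
\end{center}

The positive entries hold for every $n\ge1$ and all prior bounds. They come with identification of $\phi$ on the $\omega$-limit set and with robustness bounds. Thus the sampling rate is never the obstacle. What matters is how the sampling times are chosen.

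Section~\ref{sec:obs} constructs the observer and Section~\ref{sec:main} states the theorems. Section~\ref{sec:clock} gives the properties of the clock on which the construction rests. The example of Section~\ref{sec:ex} gives lower bounds on the effect of noise. The remaining proofs are in the Appendix.

\subsection{Contribution of the Paper}
Relative to \cite{BM}, we remove the continuous measurement, the residual prediction error, and the excitation or regularization condition of the least-squares identifiers. Relative to \cite{Sontag}, the model class is infinite-dimensional and not analytic. This changes the answer: sampling times drawn at random in advance no longer suffice. To our knowledge, both the observer and the two impossibility results are new. The price is a memory and a computing effort that grow with time. We make no claim of practical efficiency.

Several tools are borrowed. The identifier chains the analogues of Lorenz \cite{Lorenz}, and the clock uses the farthest-point rule \cite{Gonzalez}. Proposition~\ref{prop:keys} adapts the covering arguments of embedding theory \cite{SYC,HK}, perturbing the sampling times instead of the output map. The use of Landau--Kolmogorov inequalities and the indistinguishability argument of Section~\ref{sec:ex} are standard for differentiators \cite{Levant,SH}. The model update uses the Lipschitz envelopes of set membership identification \cite{MN}. The nested intervals in Appendix~\ref{app:pre} are familiar from lacunary sequences \cite{Pollington}.

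\subsection{Notation}
We write $|\cdot|$ for the maximum norm. Given $s\ge1$, write $s=k+\alpha$ with $k$ an integer and $\alpha\in(0,1]$. The norm $\|f\|_s$ is the largest among the suprema of the derivatives of $f$ of orders $0,\dots,k$, the $\alpha$-H\"older constants of those of order $k$, and the Lipschitz constant of $f$. We let
\[
\cF(s,L):=\{\phi:\R^{np}\to\R^p \mid \|\phi\|_s\le L\}.
\]
Hence $s=1$ is the Lipschitz case, and $s>1$ means that $\phi$ has a H\"older derivative. The flow of \eqref{sys} with $d=0$ is $\Phi_t$, $t\in\R$, and $Y(\xi,t)\in\R^p$ is the first block of $\Phi_t(\xi)$. We set $x_{n+1}:=\phi(x)$. Positive constants $c,C$ may change from line to line.

\section{The Adaptive Observer}\label{sec:obs}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
There are known $s\ge1$ and $L,R>0$ such that $\phi\in\cF(s,L)$ and $x(t)\in\cX:=\{\xi\mid|\xi|\le R\}$ for all $t\ge0$. The input $d$ is measurable, and $|(d(t),\nu(t))|\le1$ for all $t\ge0$.
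\end{assumption}

A solution $(x,d,\nu)$ of \eqref{sys} with these properties is called \emph{admissible}.

\begin{remark}
It is enough that $\phi$ be regular on a neighborhood of $\cX$, since it can be cut off outside. The dynamics in $\cX$ may be unstable or chaotic, and the disturbances may depend on the clock.
\end{remark}

\begin{definition}
A \emph{sampled observer} selects each gap $t_{j+1}-t_j\in U$ as a function of $y(t_0),\dots,y(t_j)$, and computes $\hat x(t)$ from the samples taken up to time $t$. It may depend on $n,p,s,L,R,U$, but not on $\phi$. Its clock is \emph{predetermined} if the gaps do not depend on the samples. It is \emph{randomized} if it also depends on a random seed.

The observer is \emph{exact for $\phi$} if $\hat x(t)-x(t)\to0$ for every admissible solution with $d=0$ and $\nu=0$. It is \emph{exact on $\cF(s,L)$} if, for each $\phi\in\cF(s,L)$, it is exact for $\phi$ (almost surely, if it is randomized).
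\end{definition}

Our observer consists of a clock, an identifier and an extended observer.

\subsection{The Clock}
Fix an integer $m\ge1$ and let $S:=\uT+\pT$ and $K:=mS$. A \emph{key} is a vector $a\in U^m$. Samples are taken in blocks. Block $j\ge1$ occupies $[\tau_j-K,\tau_j]$, where
\[
\tau_1=K,\qquad \tau_{j+1}=\tau_j+u_j+K,
\]
and $u_j\in U$ is called the \emph{free gap}. If block $j$ has key $a$, its samples are taken at
\[
\tau_j-lS\quad(l=0,\dots,m)\qquad\text{and}\qquad \tau_j-lS+a_l\quad(l=1,\dots,m).
\]
All gaps have the form $a_l$, $S-a_l$ or $u_j$, so \eqref{gaps} holds.

The keys come from a fixed list $\mathsf a^0,\mathsf a^1,\dots$. Block $j$ uses $\mathsf a^k$ if $2^k$ is the largest power of two dividing $j$. Thus $\mathsf a^k$ occurs among any $2^{k+1}$ consecutive blocks.

The free gaps are chosen by feedback. Let $u_0=u_1:=\uT$. The \emph{record} $z_j$ is the vector formed by $u_{j-1}$, the key of block $j$, and its $2m+1$ samples in chronological order. For $1\le i<j$ and $u\in U$, define
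\begin{equation}\label{D}
D_u(i,j):=2^{-i}+|u-u_i|+\sum_{l=0}^{i-1}2^{-l}|z_{i-l}-z_{j-l}| .
\end{equation}
This is small when block $i$ had nearly the same recent history as block $j$ and was followed by a free gap close to $u$. The term $2^{-i}$ penalizes early data. At time $\tau_j$, $j\ge2$, the clock picks the gap that has been tried least in similar situations:
\begin{equation}\label{rule}
u_j:=\text{the smallest maximizer over $U$ of }\ u\mapsto\min_{i<j}D_u(i,j).
\end{equation}

The keys serve to make the records informative. Let
\[
W_a(\xi):=\big(Y(\xi,a_l-lS)\big)_{l=1}^m .
\]

\begin{definition}[Clock Requirement]
A key $a$ is \emph{$\kappa$-separating} for $\phi$, with $\kappa\in(0,1]$, if there is $C$ such that
\begin{equation}\label{sep}
|\xi-\xi'|\le C|W_a(\xi)-W_a(\xi')|^\kappa\qquad\forall\,\xi,\xi'\in\cX .
\end{equation}
The \emph{Clock Requirement} holds with exponent $\kappa$ if the list contains such a key.
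\end{definition}

The observer does not need to know which key this is, nor the constant in \eqref{sep}.

\subsection{The Identifier}
A \emph{chain} of length $k$ from $j\ge2$ is a sequence of integers $j=j_0\ge j_1\ge\dots\ge j_k\ge2$. Its \emph{$u$-cost} is
\[
\sum_{l=0}^{k-1}D_u(j_{l+1}-1,\,j_l).
\]
Each step replaces block $j_l$ by an earlier analogue, $j_{l+1}-1$, and moves to the block that followed it. A cheap chain therefore imitates what would happen after block $j$ if the next $k$ free gaps were all equal to $u$.

Fix an integer $q$ with $q(\pT-\uT)\ge K+\pT$, and let
\[
\theta_0:=q(K+\uT),\qquad J:=[\theta_0,\,q(K+\pT)].
\]
At time $\tau_j$, $j\ge2$, the identifier forms the prediction $\hat Y_j:J\to\R^p$ given by
\begin{equation}\label{pred}
\hat Y_j\big(q(K+u)\big):=y(\tau_{j_q}),\qquad u\in U,
\end{equation}
where $(j_0,\dots,j_q)$ is the lexicographically first chain of least $u$-cost among those of length $q$ from $j$. In this way samples taken at least $\uT$ apart are assembled into a signal on a whole interval.

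\subsection{The Extended Observer}
Since $\partial_t^nY(\xi,t)=\phi(\Phi_t(\xi))$, there is a known $\Lambda$ such that $\|Y(\xi,\cdot)\|_{n+s}\le\Lambda$ on $J$ for all $\xi\in\cX$ and $\phi\in\cF(s,L)$. Let $f_j$ minimize $\sup_J|f-\hat Y_j|$ subject to $\|f\|_{n+s}\le\Lambda$. A minimizer exists by the Arzel\`a--Ascoli theorem.

For $t\in I_j:=[\tau_j+\theta_0,\tau_{j+1}+\theta_0)$, the choice of $q$ gives $t-\tau_j\in J$, and we set
\begin{equation}\label{est}
\hat x_i(t):=f_j^{(i-1)}(t-\tau_j),\qquad i=1,\dots,n+1 .
\end{equation}
Before $I_2$ these estimates are zero. We write $\hat x:=(\hat x_1,\dots,\hat x_n)$.

The model estimate $\hat\phi_t:\R^{np}\to\R^p$ starts at zero and changes only at the times $t=\sqrt k$, $k=1,2,\dots$. At each such time, and for each $\xi$, its value at $\xi$ is projected componentwise onto the box
\begin{equation}\label{box}
\big\{v\in\R^p \mid |v-\hat x_{n+1}(t)|\le L|\xi-\hat x(t)|\big\}.
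\end{equation}
These updates require no further measurement.

\section{Main Result}\label{sec:main}
For an admissible solution, let $\Omega$ be the $\omega$-limit set of $x$ and let
\[
\delta:=\limsup_{t\to\infty}|(d(t),\nu(t))|,\qquad \delta_\infty:=\sup_{t\ge0}|(d(t),\nu(t))| .
\]

\begin{theorem}\label{thm:pos}
Let $n,p\ge1$ and $0<\uT<\pT$ be arbitrary. Consider the observer of Section~\ref{sec:obs} in one of the following cases:
\begin{enumerate}
\item[(a)] $s>1$, $\kappa=1$, $m>3n^2p/\min\{1,s-1\}$, and the list of keys is dense in $U^m$;
\item[(b)] $s=1$, $\kappa\in(0,1)$, $m>2n^2p/(1-\kappa)$, and $\mathsf a^0$ is drawn uniformly from $U^m$.
\end{enumerate}
Put $\lambda_i:=\kappa\big(1-\frac{i-1}{n+s}\big)$. For each $\phi\in\cF(s,L)$ there is a constant $C$ (almost surely, in case (b)), depending on $\phi$ and on the design, such that every admissible solution satisfies the following for $i=1,\dots,n+1$.
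\begin{enumerate}
\item $\displaystyle\limsup_{t\to\infty}|\hat x_i(t)-x_i(t)|\le C\delta^{\lambda_i}$.
\item $\displaystyle\limsup_{t\to\infty}\ \sup_{\xi\in\Omega}|\hat\phi_t(\xi)-\phi(\xi)|\le C\delta^{\lambda_{n+1}}$.
\item For each $\ep>0$, the bound $|\hat x_i(t)-x_i(t)|\le C(\ep+\delta_\infty)^{\lambda_i}$ holds outside a set of times of measure at most $T(\ep)<\infty$, where $T(\ep)$ does not depend on $\phi$ or on the solution.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pos} is proved in Appendix~\ref{app:pos}. If the disturbances tend to zero, so do the state error and the model error on $\Omega$. This includes the parts of $\Omega$ that are visited with zero frequency. The third claim bounds the total duration of the transients uniformly over all solutions.

\begin{remark}
The signal $\hat y(t):=\hat Y_j(t-\tau_j)$, $t\in I_j$, is computed without using $L$ or $R$, and the proof shows that $\limsup_{t\to\infty}|\hat y-x_1|\le C\delta^\kappa$. It can therefore drive any continuous-time observer, including that of \cite{BM}, with $\hat y-x_1$ in the role of measurement noise.
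\end{remark}

The next theorem explains why the clock uses feedback, and why it uses chance in case (b). An \emph{$\uT$-sequence} is a sequence $0\le t_0<t_1<\cdots$ whose gaps are at least $\uT$.

\begin{theorem}\label{thm:neg}
Let $p\ge1$, $\uT>0$, $d=0$ and $\nu=0$.
\begin{enumerate}
\item Let $n\ge2$. There are $R,\ep_0>0$ and two smooth maps $\phi,\tilde\phi$, bounded with all their derivatives, with the following property. For every $\uT$-sequence, the two systems have solutions $x,\tilde x$ in $\cX$ such that
\[
x_1(t_j)=\tilde x_1(t_j)\quad\forall j,\qquad\limsup_{t\to\infty}|x_1(t)-\tilde x_1(t)|\ge\ep_0 .
\]
\item Let $n\ge3$. There are $L,R>0$, depending only on $n$ and $\uT$, with the following property. For every $\uT$-sequence, there are $\phi\in\cF(1,L)$ with $\phi(0)=0$ and a solution $x$ in $\cX$ such that
\[
x_1(t_j)=0\quad\forall j,\qquad\limsup_{t\to\infty}|x(t)|>0 .
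\]
\end{enumerate}
\end{theorem}

The two claims are proved in Appendices~\ref{app:pre} and~\ref{app:det}. They give the classification announced in the Introduction.

\begin{corollary}\label{cor}
Let $0<\uT<\pT$ and $s\ge1$, and let $L,R$ be sufficiently large in terms of $n,s,\uT$.
\begin{enumerate}
\item For $n\ge1$, some observer, randomized if $s=1$, is exact on $\cF(s,L)$.
\item For $n\ge2$, no observer with a predetermined clock, randomized or not, is exact on $\cF(s,L)$.
\item For $n\ge3$, a deterministic observer that is exact on $\cF(s,L)$ exists if and only if $s>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The existence statements follow from Theorem~\ref{thm:pos}. If the second item failed, some value of the seed would give an observer that is exact for both $\phi$ and $\tilde\phi$ of the first claim of Theorem~\ref{thm:neg}. For its clock, $x$ and $\tilde x$ produce the same estimate, a contradiction.

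Finally, let $s=1$ and take a deterministic observer. Let $(t_j)$ be the sequence it generates when all samples are zero, and apply the second claim of Theorem~\ref{thm:neg}. By induction on $j$, the observer generates the same times and sees the same samples along $x$ as along the zero solution. It cannot converge to both.
\end{proof}

\begin{remark}
Exactness refers to all solutions at once. In the first claim of Theorem~\ref{thm:neg} the systems are fixed before the clock and the solutions after it, so almost sure convergence along one solution fixed in advance is not excluded. The same claim shows that $\uT<\pT$ is needed when $n\ge2$, since $\uT=\pT$ forces a periodic clock.
\end{remark}

\section{On the Design of Clocks}\label{sec:clock}
\subsection{Separating Keys}
The Clock Requirement can be met for every $\phi$ in the class, without a genericity assumption on the system.

\begin{proposition}\label{prop:keys}
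Let $\phi\in\cF(s,L)$.
\begin{enumerate}
\item[(a)] If $s>1$ and $m>3n^2p/\min\{1,s-1\}$, the $1$-separating keys form a relatively open subset of $U^m$ of full measure.
\item[(b)] If $\kappa\in(0,1)$ and $m>2n^2p/(1-\kappa)$, almost every key is $\kappa$-separating.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:keys}. Openness is what allows a deterministic design, because one dense list meets every nonempty open set. A set of full measure, instead, can miss any given list.

\subsection{Exploration by the Free Gaps}
For $j\ge2$, let $\varrho_j^k$ be the maximum over $u\in U$ of the least $u$-cost of a chain of length $k$ from $j$. The first lemma takes the place of an excitation condition: the rule \eqref{rule} generates the data that the identifier needs.

\begin{lemma}\label{lem:explore}
For each $k\ge1$ and $\ep>0$ there is a positive integer $N_k(\ep)$, independent of $\phi$ and of the admissible solution, such that $\varrho_j^k>\ep$ for at most $N_k(\ep)$ indices $j$.
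\end{lemma}

The second lemma says that a cheap step of a chain is close to a step of the true flow.

\begin{lemma}\label{lem:step}
Suppose that $\mathsf a^k$ is $\kappa$-separating for $\phi$, and let $l_*:=2^{k+1}$. There is $C$ such that the following holds for every admissible solution. If $l_*\le i<j$, and $|(d,\nu)|\le\bar\delta$ from the start of block $i-l_*+1$ onward, then
\[
\big|x(\tau_{i+1})-\Phi_{K+u}(x(\tau_j))\big|\le C\big(D_u(i,j)+\bar\delta\big)^\kappa\qquad\forall u\in U .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lem}.

\section{Example: An Oscillator With Measurement Noise}\label{sec:ex}
A perturbed harmonic oscillator shows how sensitive to noise any exact observer must be.

\begin{proposition}\label{prop:noise}
Let $n\ge2$ and $s\ge1$, and let $L,R$ be sufficiently large. There are $c>0$ and $\phi_0\in\cF(s,L)$ with the following property. Take any observer that is exact on $\cF(s,L)$, even one that reads $y$ continuously, and any $\bar\delta\in(0,1]$. Then some admissible solution for $\phi_0$, with $d=0$ and $|\nu|\le\bar\delta$, gives (almost surely, for a randomized observer)
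\[
\limsup_{t\to\infty}|\hat x_i-x_i|\ge c\,\bar\delta^{\,1-\frac{i-1}{n+s}},\qquad i=1,\dots,n .
\]
\end{proposition}

\begin{proof}
It suffices to treat $p=1$, as further components can be set to zero. For an integer $M\ge1$ let
\[
\tilde y(t):=\cos t+\ep M^{-(n+s)}\cos(Mt).
\]
The closed curve $\tilde y-\im\dot{\tilde y}$ is within $C\ep$ of $\e^{\im t}$ in the norm $\|\cdot\|_{s+1}$, uniformly in $M$. Fix $\ep\in(0,1]$ so small that its modulus lies in $[1/2,2]$ and its argument $\beta(t)$ satisfies $\dot\beta\ge1/2$. Since $\|\tilde y^{(n)}\|_s\le C$, the $2\pi$-periodic function $\tilde y^{(n)}\circ\beta^{-1}$ has $\|\cdot\|_s$-norm bounded uniformly in $M$. Evaluate it at $\arg(x_1-\im x_2)$ and multiply by a fixed radial cutoff. This gives $\tilde\phi\in\cF(s,L)$, with $L$ independent of $M$, for which $\tilde x:=(\tilde y,\dots,\tilde y^{(n-1)})$ is a solution. These solutions are uniformly bounded.

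Let $\phi_0$ and $x$ be obtained in the same way from $\cos t$. Take $M:=\lceil\bar\delta^{-1/(n+s)}\rceil$ and $\nu:=\tilde y-\cos t$, so that $|\nu|\le\bar\delta$. The noisy output of $\phi_0$ is then the noiseless output of $\tilde\phi$, and exactness gives $\hat x-\tilde x\to0$. Hence $\limsup|\hat x_i-x_i|=\ep M^{i-1-(n+s)}$, which gives the claim.
\end{proof}

Under the hypotheses of Proposition~\ref{prop:noise}, the state exponents of Theorem~\ref{thm:pos} are thus optimal for $s>1$, and can be brought arbitrarily close to optimal for $s=1$. A continuous measurement would not improve them.

\section{Conclusions}
For systems in canonical form with known prior bounds, learning removes every restriction on the sampling rate, provided that the gaps can be varied within an interval. The state, and the model on the $\omega$-limit set, are recovered asymptotically and robustly. For large prior bounds, feedback in the clock is necessary from order two on, and randomization is necessary on the Lipschitz class from order three on. We have not decided whether randomization is necessary at order two. Sharp bounds on the learning time $T(\ep)$ and on the memory also remain to be found.

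\appendix
\subsection{Proof of Proposition \ref{prop:keys}}\label{app:keys}
Let $\cE$ be the set of the functions
\[
e(t)=\frac{Y(\xi,t)-Y(\xi',t)}{|\xi-\xi'|},\qquad t\in[-K,0],
\]
with $\xi\ne\xi'$ in $\cX$. By the canonical form, $E:=(e,\dots,e^{(n-1)})$ equals $(\Phi_t(\xi)-\Phi_t(\xi'))/|\xi-\xi'|$. Gronwall's inequality in both time directions gives $c\le|E|\le C$ and $|\dot E|\le C$, uniformly on $\cE$. We can therefore split $[-K,0]$ into a fixed number of intervals, on each of which some scalar entry of $E$ has modulus at least $c/2$.

We use van der Corput's sublevel estimate \cite{CCW}: if $k\ge1$ and a real function $g$ of class $C^k$ satisfies $|g^{(k)}|\ge c$ on an interval, then the part of that interval where $|g|\le\ep$ has measure at most $C_k(\ep/c)^{1/k}$. For $k=0$ that part is empty when $\ep<c$. It follows that $\{t\mid|e(t)|\le\ep\}$ has measure at most $C\ep^{1/n}$. Let $a$ be uniform on $U^m$ and put $|e|_a:=\max_l|e(a_l-lS)|$. By independence,
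\begin{equation}\label{small}
\Pr\big(|e|_a\le\ep\big)\le C\ep^{m/n}\qquad\forall e\in\cE,\ \ep>0 .
\end{equation}

(a) Let $\alpha:=\min\{1,s-1\}$. The derivative $\partial_\xi Y(\xi,t)$ is bounded and $\alpha$-H\"older in $\xi\in\cX$, uniformly in $t\in[-K,0]$. With $v:=(\xi-\xi')/|\xi-\xi'|$ we have
\[
e(t)=\int_0^1\partial_\xi Y\big(\xi'+r(\xi-\xi'),t\big)\,v\,dr .
\]
The right-hand side is an $\alpha$-H\"older function of $(\xi,\xi',v)$, which ranges in a bounded subset of $\R^{3np}$. Thus $\cE$ contains an $\ep$-net for the uniform norm with at most $C\ep^{-3np/\alpha}$ elements. Let $\mu(a):=\inf_{e\in\cE}|e|_a$. If $\mu(a)=0$, some element of the net has $|e|_a\le2\ep$. By \eqref{small},
\[
\Pr(\mu(a)=0)\le C\ep^{m/n-3np/\alpha}\to0\qquad\text{as }\ep\to0 .
\]
Moreover, $\mu$ is continuous because the elements of $\cE$ are uniformly Lipschitz. The $1$-separating keys are exactly those with $\mu(a)>0$.

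(b) Let $\ep_k:=2^{-k/\kappa}$. Let $B_k$ be the event that some pair in $\cX$ with $|\xi-\xi'|\ge2^{-k}$ has $|W_a(\xi)-W_a(\xi')|\le\ep_k$. The set of pairs with $|\xi-\xi'|\ge2^{-k}$ contains an $\ep_k$-net with at most $C\ep_k^{-2np}$ elements. Since $W_a$ is Lipschitz, on $B_k$ some pair of the net has $|e|_a\le C\ep_k2^k=C\ep_k^{1-\kappa}$. Hence
\[
\Pr(B_k)\le C\ep_k^{(1-\kappa)m/n-2np},
\]
which is summable. For almost every $a$, there is thus $k_0$ such that no $B_k$ with $k\ge k_0$ occurs. Given $\xi\ne\xi'$, take the least $k\ge k_0$ with $2^{-k}\le|\xi-\xi'|$. Then $|\xi-\xi'|\le C2^{-k}\le C|W_a(\xi)-W_a(\xi')|^\kappa$, with $C$ depending on $k_0$ and $R$. \hfill$\blacksquare$

\subsection{Proofs of Lemmas \ref{lem:explore} and \ref{lem:step}}\label{app:lem}
\emph{Proof of Lemma~\ref{lem:explore}.} All records lie in a bounded set whose diameter $\Delta$ depends only on $R$ and $U$. Choose $l_0\ge1$ with $2^{-l_0}(1+2\Delta)\le\ep/2$, and let $v_j:=(u_j,z_j,\dots,z_{j-l_0+1})$. For $l_0\le i<j$, \eqref{D} and \eqref{rule} give
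\[
\varrho_j^1\le D_{u_j}(i,j)\le\ep/2+3|v_i-v_j| .
\]
The vectors $v_j$ with $j>l_0$ and $\varrho_j^1>\ep$ are therefore $\ep/6$-separated. They lie in a fixed bounded set of finite dimension, so their number is uniformly bounded. This settles $k=1$.

Suppose that the claim holds for $k-1$. Let $\ep\le\pT-\uT$, $N:=N_{k-1}(\ep)$ and $\ep':=\ep/(3N)$, and assume $\varrho_j^1\le\ep'$. Given $u\in U$, choose $N+1$ points of $U$ within $\ep$ of $u$, spaced by $3\ep'$. For each such point $u'$ there is $i<j$ with $D_{u'}(i,j)\le\ep'$. These indices are distinct, since $|u'-u_i|\le\ep'$. Hence one of them satisfies $\varrho_{i+1}^{k-1}\le\ep$. Going from $j$ to $i+1$ and then along a cheapest chain of length $k-1$ has $u$-cost at most $(\ep'+\ep)+\ep\le3\ep$. So we can take $N_k(3\ep):=N_1(\ep')$. As it suffices to treat small $\ep$, the induction is complete. \hfill$\blacksquare$

\emph{Proof of Lemma~\ref{lem:step}.} Put $\ep:=D_u(i,j)+\bar\delta$. The left-hand side of the claim is bounded, so we may assume $\ep\le1$. By Gronwall's inequality,
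\begin{equation}\label{gron}
|x(t+\theta)-\Phi_\theta(x(t))|\le C\bar\delta
\end{equation}
for $\theta$ in any fixed bounded range, provided that $|d|\le\bar\delta$ between $t$ and $t+\theta$.

Choose $l\in\{0,\dots,l_*-1\}$ such that block $j-l$ has key $a:=\mathsf a^k$. By \eqref{D}, $|z_{i-l'}-z_{j-l'}|\le2^{l_*}\ep$ for $0\le l'\le l$. In particular, the keys and the samples of blocks $i-l$ and $j-l$ differ by at most $C\ep$. Since $W_a(\xi)$ is Lipschitz in $a$, uniformly in $\xi\in\cX$, \eqref{gron} yields
\[
|W_a(x(\tau_{i-l}))-W_a(x(\tau_{j-l}))|\le C\ep .
\]
Then \eqref{sep} gives $|x(\tau_{i-l})-x(\tau_{j-l})|\le C\ep^\kappa$.

The records contain the free gaps, so the durations $\tau_i-\tau_{i-l}$ and $\tau_j-\tau_{j-l}$ differ by at most $C\ep$. They are also bounded, and $\Phi$ is Lipschitz in $(t,\xi)$ on bounded sets. Hence \eqref{gron} gives $|x(\tau_i)-x(\tau_j)|\le C\ep^\kappa$. Finally, $\tau_{i+1}-\tau_i=K+u_i$ and $|u-u_i|\le\ep$, so one more application of \eqref{gron} proves the claim. \hfill$\blacksquare$

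\subsection{Proof of Theorem \ref{thm:pos}}\label{app:pos}
By Proposition~\ref{prop:keys}, the Clock Requirement holds with exponent $\kappa$, surely in case (a) and almost surely in case (b). The rest of the argument is deterministic. Let $l_*$ be as in Lemma~\ref{lem:step} and write $\varrho_j:=\varrho_j^q$. By Lemma~\ref{lem:explore}, $\varrho_j\to0$.

Consider $j$ with $\varrho_j\le2^{-l_*}$. Let $i_j:=\lceil\log_2(1/\varrho_j)\rceil\ge l_*$, and let $\delta_j$ be the supremum of $|(d,\nu)|$ from the start of block $i_j-l_*+1$ onward. Then $\delta_j\le\delta_\infty$ and $\delta_j\to\delta$.

Take $u\in U$ and the chain used in \eqref{pred}. Each of its steps costs at most $\varrho_j$, so the first term of \eqref{D} forces $j_{l+1}-1\ge i_j$. Lemma~\ref{lem:step} gives
\[
\big|x(\tau_{j_{l+1}})-\Phi_{K+u}(x(\tau_{j_l}))\big|\le C(\varrho_j+\delta_j)^\kappa,\qquad l=0,\dots,q-1 .
\]
We compose these $q$ estimates, using the Lipschitz constant of $\Phi_{K+u}$, and add $|\nu(\tau_{j_q})|\le\delta_j$. With $Y_j:=Y(x(\tau_j),\cdot)$, this gives
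\begin{equation}\label{virt}
\sup_J|\hat Y_j-Y_j|\le C(\varrho_j+\delta_j)^\kappa .
\end{equation}

The function $Y_j$ is feasible in the problem defining $f_j$. So $g:=f_j-Y_j$ obeys \eqref{virt} with $2C$ in place of $C$, and $\|g\|_{n+s}\le2\Lambda$. We apply the Landau--Kolmogorov interpolation inequality on $J$,
\[
\sup|g^{(k)}|\le C\,(\sup|g|)^{1-\frac k{n+s}}\,\|g\|_{n+s}^{\frac k{n+s}},\qquad k=0,\dots,n .
\]
Moreover, \eqref{gron} and the Lipschitz property of $\phi$ give $|Y_j^{(i-1)}(t-\tau_j)-x_i(t)|\le C\delta_j$ for $t\in I_j$ and $i\le n+1$. Therefore
\begin{equation}\label{mainest}
|\hat x_i(t)-x_i(t)|\le C(\varrho_j+\delta_j)^{\lambda_i}\qquad\forall t\in I_j .
\end{equation}
The first claim follows by letting $j\to\infty$.

The errors are uniformly bounded. After enlarging $C$, \eqref{mainest} thus holds for all $j\ge2$ with $\delta_\infty$ in place of $\delta_j$. Lemma~\ref{lem:explore} then gives the third claim, with
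\[
T(\ep):=\tau_2+\theta_0+(K+\pT)N_q(\ep).
\]

For the second claim, consider an update time $t$ and let $r(t):=\hat x_{n+1}(t)-\phi(\hat x(t))$. The box \eqref{box} contains $\phi(\xi)+r(t)$. In each component, the projected value lies between the old value and this point. Hence the errors $E(\xi)$ and $E^+(\xi)$ of the model at $\xi$, before and after the update, satisfy
\begin{equation}\label{upd}
E^+(\xi)\le\max\{E(\xi),|r(t)|\},\qquad E^+(\xi)\le|r(t)|+2L|\xi-\hat x(t)| .
\end{equation}
Fix $\ep>0$. By the first claim, both $|r(t)|$ and $|\hat x(t)-x(t)|$ are at most $\bar r:=C\delta^{\lambda_{n+1}}+\ep$ after some time $t_*$. Since $x$ is Lipschitz and $\sqrt{k+1}-\sqrt k\to0$, the compact set $\Omega$ lies in the closure of $\{x(\sqrt k)\mid\sqrt k\ge t_*\}$. So finitely many of these points come within $\ep$ of every $\xi\in\Omega$. After the last of the corresponding updates, \eqref{upd} bounds the error on all of $\Omega$ by $\bar r+2L(\bar r+\ep)$, for all later times. Letting $\ep\to0$ ends the proof. \hfill$\blacksquare$

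\subsection{Proof of the First Claim of Theorem \ref{thm:neg}}\label{app:pre}
We build two planar equations $\ddot y=g(y,\dot y)$ and $\ddot y=\tilde g(y,\dot y)$ with smooth, compactly supported right-hand sides. This is enough. Indeed, let $\cL$ be the derivative along the planar vector field $(\zeta_2,g(\zeta))$. Every solution of the first equation satisfies $y^{(n)}=(\cL^{n-2}g)(y,\dot y)$, which has the form \eqref{sys}, and likewise for the second. For $p>1$ the other components are set to zero.

\emph{A homoclinic loop.} Let $\mu$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $-10$ on $[1,\infty)$, with $\mu(0)=0$ and $\dot\mu(0)<0$. Put $P(t):=\exp\int_0^t\mu$. The curve $(P,\dot P)$ is injective and immersed, lies in $\{\zeta_1>0\}$, and tends to the origin at both ends. The function $\ddot P+9\dot P-10P$ has compact support. We can therefore choose $g$ with $g(P,\dot P)=\ddot P$ and $g(\zeta)=10\zeta_1-9\zeta_2$ near the origin.

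Take linear coordinates $(\alpha,\beta)$ such that, on the square $|\alpha|,|\beta|\le2$, the dynamics is $\dot\alpha=-10\alpha$, $\dot\beta=\beta$, and the loop consists of the two nonnegative semi-axes. The positive quadrant of this square is inside the loop, and the rest is outside or on it. For small $|\alpha|$, the solution from $(\alpha,1)$ follows the loop and reaches $(1,G(\alpha))$ after a time $\vartheta(\alpha)$. Here $G$ and $\vartheta$ are smooth and $G$ is a local diffeomorphism with $G(0)=0$. As the inside of the loop is invariant, $G'(0)>0$.

Start at $(1,\e^{-\ell_0})$, with $\ell_0\ge\ell_*$ and $\ell_*$ large. The solution passes through the points $(\e^{-10\ell_k},1)$ at times $T_k$, where $T_0=\ell_0$ and
\[
\ell_{k+1}=-\log G(\e^{-10\ell_k}),\qquad T_{k+1}=T_k+\vartheta(\e^{-10\ell_k})+\ell_{k+1}.
\]
For $\ell_*$ large enough we have $\ell_{k+1}\ge\ell_k+1$, $d\ell_{k+1}/d\ell_k\ge9$, and $|d\vartheta(\e^{-10\ell_k})/d\ell_k|\le1/2$. Let primes denote derivatives with respect to $\ell_0$. Induction gives $\ell_k'\le T_k'\le\frac32\ell_k'$, and consequently
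\begin{equation}\label{expand}
T_{k+1}'\ge\ell'_{k+1}\ge9\ell_k'\ge6T_k'>0 .
\end{equation}

\emph{The second system.} Let $b$ be a smooth function that equals $1$ at $(\alpha,\beta)=(0,1)$. Take its support so small, and $\ell_*$ so large, that the above solutions meet the support only at times less than $\uT/3$ away from some $T_k$. For small $\ep_0>0$, the map $\Psi(\zeta):=\zeta+\ep_0(b(\zeta),\cL b(\zeta))$ is a diffeomorphism of the plane. Set $\tilde g:=(g+\ep_0\cL^2b)\circ\Psi^{-1}$. If $y$ solves the first equation, then $\tilde y:=y+\ep_0b(y,\dot y)$ solves the second. Nothing so far depends on the clock, and all the solutions considered lie in a fixed compact set.

\emph{Avoiding the samples.} Fix an $\uT$-sequence. Call a closed interval \emph{free} if it has length $\uT/3$ and distance at least $\uT/3$ from every $t_j$. Any closed interval of length $2\uT$ contains an interval of length $\uT$ with no $t_j$ in its interior, and the middle third of the latter is free.

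Choose a free interval $A_0\subset[\ell_*,\infty)$ of values of $\ell_0$, so that $T_0(A_0)$ is free. If $T_k(A_k)$ is free, then $T_{k+1}(A_k)$ has length at least $2\uT$ by \eqref{expand}. Hence there is a closed interval $A_{k+1}\subset A_k$ with $T_{k+1}(A_{k+1})$ free. For $\ell_0\in\bigcap_kA_k$, the solution is outside the support of $b$ at every $t_j$. Thus $\tilde y(t_j)=y(t_j)$ for all $j$, while $\tilde y(T_k)-y(T_k)\to\ep_0$. \hfill$\blacksquare$

\subsection{Proof of the Second Claim of Theorem \ref{thm:neg}}\label{app:det}
The output will be a fast oscillation whose phase is corrected, by a function $\eta$, so that it vanishes at every sample. The difficulty is to make the derivatives of $\eta$ Lipschitz functions of the state. We let the amplitude be large only at times around which $\eta$ almost repeats itself, and store the rest of $\eta$ at smaller and smaller amplitudes. In the next lemma, $\e^{-h}$ is this amplitude.

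\begin{lemma}\label{lem:curve}
Let $\eta:\R\to\R$ be smooth, with $|\eta^{(i)}|\le M$ for $0\le i\le n+1$. There is a smooth curve $\gamma=(h,v):[0,\infty)\to[0,\infty)\times[-1,1]$, with $\liminf_{t\to\infty}h\le2$ and $\limsup_{t\to\infty}h=\infty$, such that $Z:=(\gamma^{(i)},\eta^{(i)})_{i=1}^n$ satisfies
\begin{equation}\label{ZLip}
|Z(t)|\le C,\qquad|Z(t)-Z(t')|\le C|\gamma(t)-\gamma(t')|\qquad\forall t,t'\ge0 .
\end{equation}
The constant $C$ depends only on $n$ and $M$.
\end{lemma}

\begin{proof}
\emph{Step 1: Return times.} By the Arzel\`a--Ascoli theorem, the translates $\eta(t+\cdot)$ converge along some sequence $t\to\infty$ to a function $\eta_\infty$, locally uniformly with $n$ derivatives. Set $\sigma_0=w_0:=0$ and $w_1:=20$. For $k\ge1$, given $w_k$, choose $\sigma_k$ so that $H_{k-1}:=(\sigma_k-\sigma_{k-1})/2\ge w_k+20$ and
\begin{equation}\label{match}
|\eta^{(i)}(\sigma_k+\theta)-\eta_\infty^{(i)}(\theta)|\le\e^{-w_k}\qquad\text{for }|\theta|\le w_k,\ i\le n .
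\end{equation}
Then put $w_{k+1}:=H_{k-1}+20$. For all $k\ge0$ we obtain
\begin{equation}\label{inter}
w_k+20\le w_{k+1},\qquad w_{k+1}+20\le H_k=w_{k+2}-20,\qquad H_{k+1}\ge H_k+40 .
\end{equation}
Let $\mu_k:=\sigma_k+H_k$. The half-line is covered by the \emph{valleys} $V_k:=[\mu_k-1,\mu_k+1]$ and the \emph{pulses} $P_k:=[\mu_{k-1}+1,\mu_k-1]$, where $P_0:=[0,\mu_0-1]$.

\emph{Step 2: The curve.} Fix a smooth odd function $\varsigma$ with $\varsigma'>0$ on $(-1,1)$ and $\varsigma=1$ on $[1,\infty)$. Let $\langle\theta\rangle\ge|\theta|$ be the primitive of $\varsigma$ that equals $|\theta|$ for $|\theta|\ge1$, and let $\chi:=(1-\varsigma)/2$. Fix a smooth nondecreasing $b$ with $b(\theta)=\e^\theta$ for $\theta\le-1$ and $b=1$ on $[0,\infty)$. Note that $|b^{(i)}|\le C_ib$ for each $i$.

Define $h_0(t):=\langle t-\sigma_k\rangle$ on $P_k$ and $h_0(t):=H_k-\langle t-\mu_k\rangle$ on $V_k$. This is a smooth version of the distance from $t$ to the set $\{\sigma_k\}$. With a small $\ep\in(0,1/10]$, to be fixed in Step~3, put
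\[
r(t):=\ep\sum_{l\ge0}\chi(t-\mu_l)\,b\big(h_0(t)-w_l\big),\qquad\gamma:=\big(h_0+r,\ (1-r)\dot h_0\big).
\]
By \eqref{inter}, whenever $h_0(t)\le H_k+1$ the terms with $l\ge k+2$ contribute less than $\ep/100$ to $r(t)$. On $[\sigma_k,\sigma_{k+1}]$ we have $h_0\le H_k$, and the terms with $l<k$ vanish. So $r$ is smooth, $0\le r\le3\ep$, and its derivatives up to order $n+1$ are at most $C\ep$. It follows that $Z$ is bounded and Lipschitz in $t$. Also, $h(\sigma_k)\le2$ and $h(\mu_k)\to\infty$.

On the pulse $P_k$ we have $\gamma(\sigma_k+\theta)=\Gamma(\theta,r_k(\theta))$, where
\[
\Gamma(\theta,r):=\big(\langle\theta\rangle+r,\ (1-r)\varsigma(\theta)\big),\qquad r_k(\theta):=\ep\sum_{l\ge k}b\big(\langle\theta\rangle-w_l\big).
\]
On $\R\times[0,1/2]$, the Jacobian determinant of $\Gamma$ is $-\varsigma^2-(1-r)\varsigma'<0$. The map is also injective. Indeed, its second component has the sign of $\theta$, and along a level set of the first component its modulus increases strictly with $|\theta|$. For $\pm\theta\ge1$ the map is affine, and equal to $(|\theta|+r,\pm(1-r))$. By compactness of the remaining part,
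\begin{equation}\label{Gam}
|\Gamma(\theta,r)-\Gamma(\theta',r')|\ge c\min\{1,\ |\theta-\theta'|+|r-r'|\}.
\end{equation}

\emph{Step 3: Nearby times.} On any interval of length $10$, the curve $(h_0,\dot h_0)$ is a translate of a piece of $\pm\Gamma(\cdot,0)$. The difference $\gamma-(h_0,\dot h_0)$ is $C\ep$-Lipschitz. By \eqref{Gam} we can fix $\ep$, independently of $\eta$, so that $|\gamma(t)-\gamma(t')|\ge c|t-t'|$ for $|t-t'|\le10$. This proves \eqref{ZLip} for such pairs. Since $Z$ is bounded, it remains to consider pairs with
\begin{equation}\label{far}
|t-t'|>10,\qquad|\gamma(t)-\gamma(t')|<\ep/4 .
\end{equation}

\emph{Step 4: Under \eqref{far}, neither time is in a valley.} Suppose that $t\in V_k$. Then $h_0(t)\ge H_k-1\ge w_{k+1}$, and so $r(t)\ge\ep(1+\chi(t-\mu_k))$. If $t\le\mu_k$ then $\chi(t-\mu_k)\ge1/2$, and otherwise $v(t)\le0$. Hence
\[
-1+\ep\le v(t)\le1-1.5\,\ep .
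\]
From \eqref{far} we get $h_0(t')\in[H_k-2,H_k+1]$. Before $\sigma_{k+1}$, such values are taken only within distance $2$ of $\mu_k$, so $t'>\sigma_{k+1}$. By \eqref{inter}, $t'$ is not in a later valley. Thus $t'\in P_{k'}$ with $k'\ge k+1$, and $\dot h_0(t')=\pm1$.

If $\dot h_0(t')=1$, only terms with $l\ge k+1$ contribute to $r(t')$, and $v(t')\ge1-1.01\,\ep$. If $\dot h_0(t')=-1$, then $t'<\sigma_{k'}$, so $k'\ge k+2$ and $v(t')\le-1+0.01\,\ep$. Both cases contradict \eqref{far}.

\emph{Step 5: Two pulses.} Let $t=\sigma_k+\theta\in P_k$ and $t'=\sigma_{k'}+\theta'\in P_{k'}$, with $k\le k'$. By \eqref{Gam} and the boundedness of $Z$, it suffices to show that
\[
|Z(t)-Z(t')|\le C\big(|\theta-\theta'|+|r_k(\theta)-r_{k'}(\theta')|\big).
\]
The time $\sigma_{k'}+\theta$ also belongs to $P_{k'}$, and $Z$ and $r$ are Lipschitz in time. We may therefore assume $\theta'=\theta$, and then $k<k'$. Put
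\[
\rho(\theta):=r_k(\theta)-r_{k'}(\theta)=\ep\sum_{k\le l<k'}b\big(\langle\theta\rangle-w_l\big).
\]
We have $\gamma(\sigma_k+\theta)-\gamma(\sigma_{k'}+\theta)=\rho(\theta)\,(1,-\varsigma(\theta))$ and $|\rho^{(i)}|\le C\rho$. So the derivatives of $\gamma$ at $t$ and $t'$ differ by at most $C\rho(\theta)$.

The same holds for the derivatives of $\eta$. If $\langle\theta\rangle\ge w_k$, then $\rho(\theta)\ge\ep$ and boundedness is enough. Otherwise $k\ge1$, $|\theta|<w_k$ and $\rho(\theta)\ge\ep\,b(-w_k)=\ep\,\e^{-w_k}$, while by \eqref{match} these derivatives differ by at most $2\e^{-w_k}$.
\end{proof}

We now prove the claim. It suffices to treat $p=1$. Fix an $\uT$-sequence and a frequency $\omega\ge1$. Choose $\eta_j\in[0,2\pi)$ with $\omega t_j+\eta_j\in2\pi\mathbb Z$. Let $\psi$ be a fixed smooth function supported in $(-1/2,1/2)$ with $\psi(0)=1$, and set
\[
\eta(t):=\sum_j\eta_j\,\psi\big((t-t_j)/\uT\big).
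\]
Lemma~\ref{lem:curve} applies with $M$ depending only on $n$ and $\uT$. In particular, the constants $C$ below depend neither on $\omega$ nor on the sequence. Define
\[
\vartheta:=\omega t+\eta+v,\qquad y:=\e^{-h}(\sin v-\sin\vartheta),\qquad x:=(y,\dots,y^{(n-1)}).
\]
Then $y(t_j)=0$ for all $j$. Differentiation gives, for $i=0,\dots,n$,
\begin{equation}\label{jets}
\omega^{-i}y^{(i)}=\e^{-h}\big(F_i+\omega^{-1}E_i\big),\qquad F_i:=\partial_\vartheta^i(\sin v-\sin\vartheta),
\end{equation}
where $E_i$ is a fixed polynomial in $\omega^{-1}$, $Z$, and the sines and cosines of $v$ and $\vartheta$.

Take two times $t,t'$, mark values at $t'$ with a prime, and assume $h\le h'$. Let
\[
\Delta:=\e^{-h}\min\big\{1,\ |\gamma-\gamma'|+|\e^{\im\vartheta}-\e^{\im\vartheta'}|\big\}.
\]
By \eqref{ZLip},
\begin{equation}\label{upper}
|\e^{-h}F_i-\e^{-h'}F_i'|+|\e^{-h}E_i-\e^{-h'}E_i'|\le C\Delta,\qquad i\le n .
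\end{equation}
Conversely, let $Q:=\max_{i\le2}|\e^{-h}F_i-\e^{-h'}F_i'|$. Since $-F_1+\im F_2=\e^{\im\vartheta}$, comparing moduli gives $\e^{-h}-\e^{-h'}\le2Q$. Together with $F_0+F_2=\sin v$, this shows that each of
\[
\e^{-h}\min\{1,h'-h\},\qquad\e^{-h}|\e^{\im\vartheta}-\e^{\im\vartheta'}|,\qquad\e^{-h}|\sin v-\sin v'|
\]
is at most $4Q$. As $|v|,|v'|\le1$, it follows that $\Delta\le CQ$.

Because $n\ge3$, the state contains $y$, $\dot y$ and $\ddot y$. So \eqref{jets} and \eqref{upper} give $Q\le|x-x'|+C\omega^{-1}\Delta$. Fix $\omega$, depending only on $n$ and $\uT$, so large that the last term can be absorbed. We obtain
\begin{equation}\label{final}
\Delta\le C|x(t)-x(t')|,\qquad|y^{(n)}(t)-y^{(n)}(t')|\le C\omega^n\Delta\le C\omega^n|x(t)-x(t')| .
\end{equation}

By \eqref{jets}, $x$ and $y^{(n)}$ are bounded by $C\omega^n$. By \eqref{final}, the assignment $x(t)\mapsto y^{(n)}(t)$ is well defined and Lipschitz on the trajectory. McShane's theorem, followed by truncation, extends it to a map $\phi\in\cF(1,L)$ for which $x$ is a solution in $\cX$. Both $L$ and $R$ depend only on $n$ and $\uT$.

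Along a sequence $t'\to\infty$ with $h(t')\to\infty$, both $x(t')$ and $y^{(n)}(t')$ tend to zero, so $\phi(0)=0$. Passing to the limit along this sequence in the first inequality of \eqref{final} gives $|x(t)|\ge c\,\e^{-h(t)}$. Since $\liminf h\le2$, the solution does not tend to zero. \hfill$\blacksquare$

\end{document}
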